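# A Vapnik–Chervonenkis Theorem for the NPMLE in Nonparametric Missing Data Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that $X$ is coarsened at random. Whatever its value, it is observed exactly with probability at least $\delta$; otherwise we see a set from a class $\mathcal Y$ which contains it. We want to estimate the law of $X$ in supremum norm over a Vapnik–Chervonenkis class containing $\mathcal Y$. We introduce a combinatorial parameter, the *splitting number* $s$, which decides whether this can be done uniformly over all laws, all such mechanisms and all known restrictions of the sample space. If $s=\infty$, no estimator is uniformly consistent for any $\delta<1$. If $s<\infty$, the NPMLE converges uniformly at a polynomial rate for every $\delta>0$, and it is uniformly efficient when $1-\delta\le 1/(5\sqrt s)$. For smaller $\delta$ it is efficient if incomplete observations of small probability are sufficiently rare. We assume no smoothness and no lower bound on the probabilities of the observed sets. The order $s^{-1/2}$ cannot be improved in general: for the sets with at most $s$ elements, no estimator is uniformly root-$n$ consistent when $1-\delta>4/\sqrt{s-1}$.

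## 1 Introduction.

Suppose that we wish to estimate the law $F$ of a random element $X$ of a space $\mathcal X$ from $n$ i.i.d. observations, some of which are incomplete. Each observation is a set $Y$ containing $X$. Either $Y=\{X\}$, and we write $\Delta=1$, or $Y$ belongs to a given class $\mathcal Y$ of *regions*, and we write $\Delta=0$. The class $\mathcal Y$ describes the data structure: half-lines for right censoring, intervals for grouping, lines in the plane for a missing coordinate.

Let $K\subset\mathcal X$ be the sample space of $X$. The conditional law $G$ of $Y$ given $X$ is unknown. We assume *coarsening at random* (CAR; Heitjan and Rubin [10], Gill, van der Laan and Robins [7]),
$$G(dy\mid x)=G(dy\mid x')\quad\text{on }\{y: x\in y,\ x'\in y\},\qquad x,x'\in K, \tag{1}$$
and positivity,
$$G(\Delta=1\mid x)\ge\delta,\qquad x\in K. \tag{2}$$
Errors are measured in the supremum norm $\|\cdot\|_{\mathcal E}$ over a class of sets $\mathcal E\supset\mathcal Y$.

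With complete data, one combinatorial property settles the matter. The empirical distribution is consistent over $\mathcal E$, uniformly in $F$, precisely when $\mathcal E$ is a Vapnik–Chervonenkis (VC) class, and it then satisfies a central limit theorem (Vapnik and Chervonenkis [22], Dudley [6]). We therefore assume throughout that $\mathcal E$ is a VC class.

With incomplete data this is not enough. The nonparametric maximum likelihood estimator (NPMLE) is asymptotically normal, under suitable conditions, for doubly censored data (Gu and Zhang [8]) and partly interval-censored data (Huang [11]). It can be inconsistent for bivariate right-censored data (Tsai, Leurgans and Crowley [18]) and for interval-censored data with a continuous mark (Maathuis and Wellner [16]). When a response is missing at random given a continuous covariate, no estimator is uniformly consistent (Robins and Ritov [17]). In all these problems the regions form a VC class.

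The closest general result is that of van der Laan and Gill [14]. They prove efficiency of the NPMLE when $F(Y)$ is bounded away from zero for the incomplete observations. They also need Glivenko–Cantelli, variation and Donsker conditions, which are checked example by example, and they observe that the weakest conditions must depend on the data structure. Bickel and Ritov [3] and van der Vaart [20] treat exact observations combined with observations from a known kernel. Zou, Hu, Kremling and Näf [25] study likelihood estimation of a density under non-monotone missingness.

The aim of this paper is to identify the property of the data structure which separates the successes from the failures. Say that a set $E$ *splits* a set $A$ if $A$ has a point in $E$ and a point outside $E$.

**Definition 1.1** *The splitting number $s=s(\mathcal Y,\mathcal E)$ is the supremum of the integers $m$ for which there are $y_1,\dots,y_m\in\mathcal Y$ and one set $E\in\mathcal E$ which splits each of*
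$$y_i\setminus\bigcup_{j\ne i}y_j,\qquad i=1,\dots,m.$$
*We put $s=1$ if no region is split.*

For intervals $s=2$, since an interval has two ends. For rectangles in the plane $s=\infty$.

We prove that, for estimation uniformly in $(K,F,G)$, finiteness of $s$ is necessary for any estimator to be consistent and sufficient for the NPMLE to converge at a polynomial rate. It also gives uniform efficiency of the NPMLE when $1-\delta\le1/(5\sqrt s)$. For arbitrary $\delta$, a restriction of this kind is needed only on the regions of small probability. The regions may have arbitrarily small probability, or probability zero, so that a positive fraction of them may contain no exact observation. Finally, we show that $s^{-1/2}$ is the right order of the critical missing fraction, in the worst case over classes with splitting number $s$.

There are two limits to these statements. As in [14], the NPMLE must put its mass in the set $K$ on which the assumptions hold, so we regard $K$ as known. The converse uses the freedom to choose $K$, although $K=\mathcal X$ suffices in all our examples. Also, for an individual class with finite $s$ and small $\delta$, we do not determine the exact minimax rate.

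In section 2 we derive an identity for the NPMLE. The theorems are stated in section 3, and the positive results are proved in section 4. In section 5 we compute splitting numbers. The lower bounds are proved in the appendices.

## 2 The model and an identity for the NPMLE.

Let $\mathcal X$ be a standard Borel space. Let $\mathcal E$ be indexed by a standard Borel space in such a way that the relation $x\in E$ is Borel, and let $\mathcal Y$ be a Borel subclass. As is customary, we assume measurability of the estimators and of the suprema of empirical processes which occur.

Let $\mathcal M(\delta)$ be the set of all triples $(K,F,G)$ such that $K$ is Borel, $F(K)=1$, and (1) and (2) hold. Given a triple, we read all sets as subsets of $K$ and all functions as functions on $K$. This increases neither the splitting number nor the VC dimension. Write $P$ for the law of $Y$, $P_n$ for the empirical law, and $H\gamma=\int\gamma\,dH$. If $H(y)>0$, write $H(\gamma\mid y)=H(\gamma 1_y)/H(y)$.

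Integrating (1) over $x'$ with respect to $F$ gives
$$1_y(x)\,P(dy)=F(y)\,G(dy\mid x)\quad\text{on }\{\Delta=0\},\qquad x\in K. \tag{3}$$
The score operator is $A_F\gamma(Y)=\mathbb E(\gamma(X)\mid Y)$. It averages $\gamma$ with respect to a probability measure on $Y$, and by (3) it equals $F(\gamma\mid Y)$ when $F(Y)>0$.

By the NPMLE we mean any probability measure $F_n$ on $K$ which has $F_n(Y_i)>0$ for all $i$ and solves the self-consistency equation (Turnbull [19])
$$F_n\gamma=\frac1n\sum_{i=1}^nF_n(\gamma\mid Y_i)\quad\text{for all bounded measurable }\gamma. \tag{4}$$
The sieved NPMLE of [14] always exists and is such a solution. So is the unrestricted maximizer of $\prod_iF(Y_i)$. Our results hold for every choice of solution.

Define the *depth* of a measure $\lambda$ on $\mathcal Y$ as $\sup_{x\in K}\lambda\{y:x\in y\}$. For a probability measure $H$, and $\lambda$ of finite depth carried by $\{y:H(y)>0\}$, put
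$$D_{H,\lambda}\gamma(x)=\int\{\gamma(x)-H(\gamma\mid y)\}1_y(x)\,\lambda(dy),\qquad I_{H,\lambda}=1-D_{H,\lambda}.$$
Since $\langle\gamma,D_{H,\lambda}\gamma'\rangle_H=\int H(y)\operatorname{Cov}_H(\gamma,\gamma'\mid y)\,\lambda(dy)$, this operator is self-adjoint on $L^2(H)$, and
$$0\le D_{H,\lambda}\le\operatorname{depth}(\lambda). \tag{5}$$

Let $\epsilon_n=(\log n)^2/n$. We shall use the two measures
$$\nu(dy)=\frac{P(dy)}{F(y)}\ \text{ on }\{\Delta=0,\ F(y)>0\},\qquad \nu_n(dy)=\frac{P_n(dy)}{F(y)}\ \text{ on }\{\Delta=0,\ F(y)>\epsilon_n\}.$$
By (2) and (3), $\nu$ has depth at most $1-\delta$. Write $I=I_{F,\nu}$ and $I_n=I_{F_n,\nu_n}$, and let $\operatorname{osc}_y\gamma=\sup_y\gamma-\inf_y\gamma$.

**Lemma 2.1** *Almost surely, for all bounded measurable $\gamma$,*
$$(F_n-F)(I_n\gamma)=(P_n-P)A_F\gamma+e_n(\gamma), \tag{6}$$
*where $|e_n(\gamma)|\le P_n[\operatorname{osc}_Y\gamma;\ \Delta=0,\ F(Y)\le\epsilon_n]$.*

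**Proof.** We have $F_n(D_{F_n,\nu_n}\gamma)=0$, and by the definition of $\nu_n$,
$$F(D_{F_n,\nu_n}\gamma)=P_n[A_F\gamma-F_n(\gamma\mid Y);\ \Delta=0,\ F(Y)>\epsilon_n].$$
Now use (4) and $F\gamma=PA_F\gamma$. On exact observations $F_n(\gamma\mid Y)=A_F\gamma$. Hence (6) holds with
$$e_n(\gamma)=P_n[F_n(\gamma\mid Y)-A_F\gamma;\ \Delta=0,\ F(Y)\le\epsilon_n].$$
Both terms in the bracket are averages of $\gamma$ over $Y$. $\square$

Equation (6) is a relative of van der Laan's identity [12], on which [14] is based, and of the exact linearizations used in particular models by Vardi and Zhang [23] and Gu and Zhang [8]. In [14] the empirical process is indexed by $A_{F_n}\gamma$, which has the denominator $F_n(Y)$. In (6) it is indexed by a conditional expectation under the true law, so Jensen's inequality reduces it to the empirical process of the complete data. In return we must invert an operator built from the irregular measure $\nu_n$. Our bounds will hold for all measures of a given depth, so this does no harm.

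## 3 Theorems.

### 3.1 Uniform efficiency.

Under (2) the information operator $A_F^\top A_F$ has a bounded inverse on $L^2(F)$, and the efficient influence function of $F(E)$ is
$$\varphi_E=A_F(A_F^\top A_F)^{-1}1_E-F(E);$$
see lemma 3.1 of [14], and [2] for the general theory. We call $F_n$ *uniformly efficient* on a set of triples if the class $\{\varphi_E:E\in\mathcal E\}$ is $P$-Donsker for each triple and, uniformly over the set,
$$\mathbb E\|F_n-F\|_{\mathcal E}=O(n^{-1/2}),\qquad \sup_{E\in\mathcal E}|F_n(E)-F(E)-P_n\varphi_E|=o_P(n^{-1/2}).$$

The minimax risk is
$$R_n(\delta)=\inf_{\hat F}\ \sup_{\mathcal M(\delta)}\ \mathbb E\|\hat F-F\|_{\mathcal E},$$
where $\hat F$ may depend on the data, on $K$ and on $\delta$.

### 3.2 The characterization.

**Theorem 3.1** *Let $\mathcal E$ be a VC class containing $\mathcal Y$. The following are equivalent.*

1. *The splitting number is finite.*
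2. *For some $\delta\in(0,1)$ we have $R_n(\delta)\to0$.*
3. *For every $\delta\in(0,1)$ there is a $\beta>0$ such that $\mathbb E\|F_n-F\|_{\mathcal E}=O(n^{-\beta})$ uniformly on $\mathcal M(\delta)$.*
4. *For some $\delta\in(0,1)$ the NPMLE is uniformly efficient on $\mathcal M(\delta)$.*

*If the splitting number is infinite, then $R_n(\delta)\ge(1-\delta)/8$ for all $n$ and all $\delta\in(0,1)$.*

When $\mathcal E=\mathcal Y$, a finite splitting number already implies the VC property, since a shattered set of $2m$ points gives $s\ge m$.

The last assertion of the theorem is proved in appendix A, and it shows that 2 implies 1. Each of 3 and 4 implies 2. That 1 implies 3 and 4 follows from the next two theorems.

### 3.3 Rates and the critical missing fraction.

Define
$$\rho(\delta)=\frac{1-\sqrt\delta}{1+\sqrt\delta}.$$

**Theorem 3.2** *Let $\mathcal E\supset\mathcal Y$ be a VC class, $s<\infty$ and $\delta\in(0,1)$. If*
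$$0<\beta\le\tfrac12\quad\text{and}\quad\beta<\frac{\log(1/\rho(\delta))}{\log(170\,s)},$$
*then $\mathbb E\|F_n-F\|_{\mathcal E}\le Cn^{-\beta}$ on $\mathcal M(\delta)$. The constant depends only on $\beta$, $\delta$, $s$ and the VC dimension.*

**Theorem 3.3** *Let $\mathcal E\supset\mathcal Y$ be a VC class, $s<\infty$, $\delta\in(0,1)$ and $r\in(0,1]$. The NPMLE is uniformly efficient on the set of triples in $\mathcal M(\delta)$ for which*
$$G(\Delta=0,\ F(Y)\le r\mid x)\le\frac{\delta}{4\sqrt s},\qquad x\in K. \tag{7}$$
*In particular, if $1-\delta\le1/(5\sqrt s)$, it is uniformly efficient on the whole of $\mathcal M(\delta)$.*

Under assumption 1 of [14], the left side of (7) is zero for small $r$. The four examples of [14] have finite splitting number. For any such class, theorem 3.3 weakens that assumption and dispenses with the others.

One might expect the restriction on $1-\delta$ to be a defect of the proof. The last theorem shows that it is not.

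**Theorem 3.4** *Let $s\ge3$ and $\mathcal X=\mathbb N$, and let $\mathcal Y=\mathcal E$ consist of the sets with at most $s$ elements. This class has splitting number $s$. If $\delta\in(0,1)$ and*
$$\beta>\frac{\log(1/\rho(\delta))}{\log(s-1)},$$
*then $n^\beta R_n(\delta)\to\infty$, even with $K=\mathcal X$ fixed. In particular, no estimator is uniformly root-$n$ consistent if $1-\delta>4/\sqrt{s-1}$.*

The last sentence follows from $\rho(\delta)\ge(1-\delta)/4$. The ratio of the critical exponents in theorems 3.2 and 3.4 tends to 1 as $s\to\infty$. Theorem 3.4 is proved in appendix B.

## 4 Proof of theorems 3.2 and 3.3.

### 4.1 Outline of the proof.

We would like to apply (6) with $\gamma=I_n^{-1}1_E$. By (5) this function is under control in $L^2(F_n)$, but that says nothing about its oscillation or about the class in which it lies.

In subsection 4.2 we use the splitting number to define a variation seminorm, in which each application of $D_{H,\lambda}$ costs a factor of order $s$. In subsection 4.3 we show that the cost for the empirical process is only of order $\sqrt s$. In subsection 4.4 we expand the inverse in Chebyshev polynomials, whose coefficients decay like $\rho^k$. Truncating the expansion gives the rate (subsection 4.5). When $\rho\sqrt s$ is small the whole expansion converges, and this gives efficiency (subsection 4.6).

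Constants $C$ do not depend on $n$, on the triple $(K,F,G)$, or on the summation indices $j,k,m$. All limits are uniform over the triples considered.

### 4.2 A variation seminorm.

Call a $\sigma$-finite measure on $\mathcal Y$ of depth at most 1 a *packing*, and define
$$v(\gamma)=\sup\Big\{\int\operatorname{osc}_y\gamma\ \lambda(dy):\ \lambda\text{ a packing}\Big\}.$$
This is a seminorm. It satisfies $v(\gamma\gamma')\le\|\gamma\|_\infty v(\gamma')+\|\gamma'\|_\infty v(\gamma)$ and $v(\psi\circ\gamma)\le\operatorname{Lip}(\psi)\,v(\gamma)$.

**Lemma 4.1** *For every $E\in\mathcal E$ we have $v(1_E)\le4s$.*

**Proof.** It suffices to show that a packing $\lambda$ of finite mass $N>0$, carried by regions which $E$ splits, has $N\le4s$. By the Jankov–von Neumann theorem we can select points $x(y)\in y\cap E$ and $x'(y)\in y\setminus E$ in a universally measurable way.

Draw $y_1,\dots,y_m$ independently from $\lambda/N$. Join $i$ and $j$ by an edge if one of $y_i,y_j$ contains a selected point of the other. Any given point lies in $y_j$ with probability at most $1/N$, so each edge is present with probability at most $4/N$. Some realization of the graph therefore has average degree at most $4m/N$. By Turán's theorem it has an independent set of size at least $m/(1+4m/N)$. The corresponding regions are as in definition 1.1, so this size is at most $s$. Let $m\to\infty$. $\square$

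Let $\mathcal D$ be the set of all operators
$$D\gamma=\int(\gamma-\mu_y\gamma)1_y\,\lambda(dy),$$
where $\lambda$ is a packing and $\mu_y$ is a probability kernel with $\mu_y(y)=1$.

**Lemma 4.2** *For $D\in\mathcal D$ we have $v(D\gamma)\le(1+4s)\,v(\gamma)$.*

**Proof.** Let $x,x'$ lie in a region $z$. The regions $y$ containing both points contribute at most $|\gamma(x)-\gamma(x')|$ to $|D\gamma(x)-D\gamma(x')|$. A region containing exactly one of the points splits $z$, and its integrand is at most $\operatorname{osc}_y\gamma$ in absolute value. Thus
$$\operatorname{osc}_zD\gamma\le\operatorname{osc}_z\gamma+\int 1\{y\text{ splits }z\}\operatorname{osc}_y\gamma\ \lambda(dy).$$
Integrate over $z$ with respect to a packing, and apply lemma 4.1 to each $y\in\mathcal Y\subset\mathcal E$. $\square$

### 4.3 The empirical process condition.

Call a class $\Gamma$ of functions *tame* if $\|\gamma\|_\infty$ and $v(\gamma)$ are bounded on $\Gamma$ and, for some $p<2$,
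$$\sup_Q\ \log N(t,\Gamma,L^2(Q))\le Ct^{-p},\qquad t>0.$$
Here $N(t,\cdot,\cdot)$ is the covering number and $Q$ runs over the finitely supported probability measures.

Sums, products and Lipschitz functions of tame classes are tame. The mixtures $\int1_E\,\lambda(dE)$, with $\lambda$ a signed measure on $\mathcal E$ of bounded total variation, form a tame class. This follows from lemma 4.1 and the entropy bound for the convex hull of a VC class ([21], theorem 2.6.9).

For points $x_1,\dots,x_n$ and independent standard normal $\xi_l$, write $W(\gamma)=n^{-1/2}\sum_l\xi_l\gamma(x_l)$. Put
$$g(\Gamma)=\sup_{n}\ \sup_{x_1,\dots,x_n}\ \mathbb E\sup_{\gamma\in\Gamma}|W(\gamma)|.$$
For tame classes this is finite by Dudley's entropy bound. We have
$$\mathbb E\sup_{\gamma\in\Gamma}|(P_n-P)A_F\gamma|+\mathbb E\sup_{\gamma\in\Gamma}\big|(P_n-P)(\Delta|\gamma(X)|)\big|\le\frac{C\,g(\Gamma)}{\sqrt n}. \tag{8}$$
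Indeed, $(P_n-P)A_F\gamma$ is the conditional expectation of $n^{-1}\sum_i\gamma(X_i)-F\gamma$ given the data. So the first term is handled by Jensen's inequality and symmetrization, and the second by symmetrization and contraction.

The same use of Jensen's inequality, with the uniform Donsker theorem and the moment bound under uniform entropy ([21], theorems 2.8.3 and 2.14.1), gives for tame $\Gamma$
$$\lim_{t\downarrow0}\ \limsup_{n\to\infty}\ \mathbb E\sup\big\{\sqrt n\,|(P_n-P)A_F(\gamma-\gamma')|:\ \gamma,\gamma'\in\Gamma,\ F|\gamma-\gamma'|\le t\big\}=0. \tag{9}$$

The next lemma is the main step. The difficulty is that a packing can have arbitrarily large total mass, so the functions $\int1_y\,\lambda(dy)$ need not form a Glivenko–Cantelli class.

**Lemma 4.3** *Fix a tame class $\mathcal U$ of functions with values in $[0,1]$. Let $\Gamma=-\Gamma$ be tame, with $\|\gamma\|_\infty\le b$ and $v(\gamma)\le V$ on $\Gamma$, where $V\ge b>0$. Then*
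$$\Gamma'=\{uD\gamma:\ u\in\mathcal U,\ D\in\mathcal D,\ \gamma\in\Gamma\}$$
*is tame, and*
$$g(\Gamma')\le\sqrt2\,g(\Gamma)+C\sqrt{bV\log(eV/b)},$$
*where $C$ depends only on $\mathcal U$ and the VC dimension.*

**Proof.** *Packings of bounded mass.* For $N\ge1$, let $\mathcal C(N)$ consist of the functions $\int1_y\,\lambda(dy)$, where $\lambda$ is a signed measure and $|\lambda|$ is a packing of mass at most $N$. We claim that
$$g(\mathcal C(N))\le C\sqrt{N\log(eN)}. \tag{10}$$
Let $Q$ be the uniform law on $x_1,\dots,x_n$. Dudley's bound for a VC class gives
$$\mathbb E\sup\{|W(1_y)|:Q(y)\le t\}\le C\sqrt{t\log(e/t)},\qquad 0<t\le1.$$
The regions with $Q(y)\le1/N$ have $|\lambda|$-mass at most $N$. Since $\int Q(y)\,|\lambda|(dy)\le1$, those with $t/2<Q(y)\le t$ have mass at most $2/t$. Summing over dyadic $t\in(1/N,1]$ proves (10).

*A representation of $D\gamma$.* For $j\ge0$ put $\theta_j=2^{1-j}b$ and $N_j=2^jV/b$. Given $D$ and $\gamma$, let
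$$\mathcal Y_j=\{y:\ \theta_j/2<\operatorname{osc}_y\gamma\le\theta_j\}.$$
Then $\lambda(\mathcal Y_j)\le N_j$. Regions on which $\gamma$ is constant do not contribute to $D\gamma$.

Introduce the periodic functions
$$\tau_{j,i}(t)=\operatorname{dist}(t,\ i\theta_j+4\theta_j\mathbb Z),\qquad i=0,1.$$
They are 1-Lipschitz, with values in $[0,2\theta_j]$. Their corners are at the even and at the odd multiples of $\theta_j$ respectively. On a closed interval of length at most $\theta_j$, one of the two is therefore affine. So for each $y\in\mathcal Y_j$ there are an index $i(y)$ and a sign $\sigma(y)$ such that
$$\gamma-\mu_y\gamma=\sigma(y)\{\tau_{j,i(y)}(\gamma)-\tau_{j,i(y)}(\mu_y\gamma)\}\quad\text{on }y.$$
Put $\tau_{j,2}\equiv2\theta_j$ and
$$c_{j,i}=\int_{\mathcal Y_j\cap\{i(y)=i\}}\sigma(y)1_y\,\lambda(dy)\quad(i=0,1),\qquad c_{j,2}=-\int_{\mathcal Y_j}\sigma(y)\frac{\tau_{j,i(y)}(\mu_y\gamma)}{2\theta_j}1_y\,\lambda(dy).$$
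Then
$$D\gamma=\sum_{j\ge0}\sum_{i=0}^2\tau_{j,i}(\gamma)\,c_{j,i},\qquad c_{j,i}\in\mathcal C(N_j),\qquad\sum_j(|c_{j,0}|+|c_{j,1}|)\le1.$$
For two members of $\Gamma'$ it follows that, pointwise,
$$|uD\gamma-\bar u\bar D\bar\gamma|\le|\gamma-\bar\gamma|+2b|u-\bar u|+\sum_{j,i}2\theta_j|c_{j,i}-\bar c_{j,i}|. \tag{11}$$

*Tameness.* The supremum norm on $\Gamma'$ is at most $2b$, and the variation is bounded by lemma 4.2. To cover $\Gamma'$ with accuracy $Ct$, note that the terms of (11) with $\theta_j\le t$ sum to at most $Ct$. There are $O(\log(1/t))$ other terms. In each of them, $\theta_jc_{j,i}$ is a mixture of indicators of total mass at most $2V$, which we cover with accuracy $t/(j+1)^2$. The resulting entropy is a power of $1/t$ smaller than 2, up to logarithmic factors. Hence $\Gamma'$ is tame.

*The Gaussian bound.* By the Cauchy–Schwarz inequality, the square of the right side of (11) is at most
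$$2|\gamma-\bar\gamma|^2+Cb^2|u-\bar u|^2+C\sum_{j,i}(j+1)^2\theta_j^2|c_{j,i}-\bar c_{j,i}|^2.$$
Use the Sudakov–Fernique inequality to compare $W(uD\gamma)$ with a weighted sum of independent copies of $W$, one for each term. Since $\Gamma'$ is symmetric, we get
$$g(\Gamma')\le\sqrt2\,g(\Gamma)+Cb\,g(\mathcal U)+C\sum_j(j+1)\,\theta_j\,g(\mathcal C(N_j)).$$
Insert (10), and note that $\theta_j\sqrt{N_j}=2^{1-j/2}\sqrt{bV}$. $\square$

Let $T_k$ be the Chebyshev polynomials of the first kind, and put $\Lambda=170\,s$.

**Lemma 4.4** *Let $\Gamma_0=-\Gamma_0$ be tame, and let $\mathcal U$ be as in lemma 4.3. Each class*
$$\Gamma_k=\{T_k(2uD-1)f:\ f\in\Gamma_0,\ u\in\mathcal U,\ D\in\mathcal D\}$$
*is tame, and*
$$\sup_{\Gamma_k}\|\cdot\|_\infty\le C7^k,\qquad\sup_{\Gamma_k}v\le C\Lambda^k,\qquad g(\Gamma_k)\le C\Lambda^{k/2}.$$

**Proof.** The functions $f_k=T_k(2uD-1)f$ satisfy $f_1=(2uD-1)f$ and
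$$f_{k+1}=2(2uD-1)f_k-f_{k-1}.$$
Tameness follows by induction from lemma 4.3.

With $c=\int1_y\,\lambda(dy)\in[0,1]$ we have
$$(2uD-1)\gamma=(2uc-1)\gamma-2u\int(\mu_y\gamma)1_y\,\lambda(dy).$$
So this operator has norm at most 3 in the supremum norm, which gives the bound $C7^k$.

Let $v_k=\sup_{\Gamma_k}v$. By lemma 4.2 and the product rule,
$$v_{k+1}\le(16s+6)v_k+v_{k-1}+C7^k,$$
so $v_k\le C(23s)^k$. Lemma 4.3, with $b=C7^k$ and $V=C(23s)^k$, now gives
$$g(\Gamma_{k+1})\le(4\sqrt2+2)\,g(\Gamma_k)+g(\Gamma_{k-1})+C\sqrt{k+1}\,(161s)^{k/2}.$$
Solutions of the homogeneous recursion are $O(8^k)$, and $8<\sqrt{161}$. Hence $g(\Gamma_k)\le C\Lambda^{k/2}$. $\square$

### 4.4 Inversion of the information operator.

We treat the two theorems together. The target $h$ ranges over a tame class $\mathcal H$, for instance $\{1_E:E\in\mathcal E\}$. We shall fix $\delta'\in(0,\delta)$ and numbers $\eta,a_0$, and then define $q,\rho,\kappa$ by
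$$q=\eta/a_0,\qquad\rho=\rho(1-q)=\frac{q}{(1+\sqrt{1-q})^2}=\Lambda^{-\kappa}.$$

*For theorem 3.2*, take $r=1$, $\eta=1-\delta'$ and $a_0=1$. Choose $\delta'$ so close to $\delta$ that $\kappa>\beta$.

*For theorem 3.3*, take $\beta=1/2$, $\eta>\delta/(4\sqrt s)$ and $a_0=\delta'$. At $q=1/(4\sqrt s)$ we would have $\rho^2\le1/(190s)$. So we can again choose $\delta'$ and $\eta$ with $\kappa>\beta$.

Call a region *large* if $F(y)>r$. In the first case there are no large regions.

**Lemma 4.5** *There is an event $\Omega_n$, of probability $1-O(1/n)$, on which:*

1. *$\nu_n$ has depth at most $1-\delta'$, and its restriction to $\{F(y)\le r\}$ has depth at most $\eta$;*
2. *the restriction of $P_n$ to $\{\Delta=0,\ F(y)\le\epsilon_n\}$ has depth at most $2\epsilon_n$;*
3. *$F_n(y)\ge\delta r/2$ for every large region $y$.*

**Proof.** Parts 1 and 2 concern sample means of functions $y\mapsto1_y(x)w(y)$, $x\in K$, with a fixed weight $0\le w\le1/\epsilon_n$. For part 1, $w=1/F(y)$ on the relevant regions. For part 2, $w=1/\epsilon_n$ on the relevant regions. By (3), (2) and, where it is assumed, (7), the expectations are below $1-\delta'$, $\eta$ and $2$ respectively by a fixed margin.

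The sets $\{y:x\in y\}$, $x\in K$, form a VC class by duality (Assouad [1]). So the empirical $L^1$ covering numbers of our functions, at any fixed radius, are polynomial in $1/\epsilon_n$. The relative deviation inequality for bounded nonnegative functions (Haussler [9]) then gives, for fixed $t\in(0,1)$,
$$\Pr\Big(\sup_f\frac{|P_nf-Pf|}{1+P_nf+Pf}>t\Big)\le C\epsilon_n^{-C}\exp(-n\epsilon_n/C).$$
This proves 1 and 2.

By (4), $F_n(y)\ge P_n(\Delta1_y(X))$, and the expectation of the right side is at least $\delta F(y)$. So 3 follows from the VC inequality. $\square$

Now let $(H,\lambda)$ be either $(F,\nu)$ or, on $\Omega_n$, the pair $(F_n,\nu_n)$. Properties 1 and 3 hold for both. Write
$$I_{H,\lambda}=a-D'+L.$$
Here $D'$ is the part of $D_{H,\lambda}$ coming from the regions with $F(y)\le r$, and
$$a=1-\int_{\text{large}}1_y\,\lambda(dy),\qquad L\gamma=\int_{\text{large}}H(\gamma\mid y)1_y\,\lambda(dy).$$
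We have $a_0\le a\le1$. The large regions have $\lambda$-mass at most $1/r$, and on them $|H(\gamma\mid y)|\le C\|\gamma\|_H$, where $\|\cdot\|_H$ is the $L^2(H)$ norm. Thus $L\gamma$ is a mixture of indicators of total mass at most $C\|\gamma\|_H$. In particular,
$$\|L\gamma\|_\infty\le C\|\gamma\|_H. \tag{12}$$

By (5), $\gamma=I_{H,\lambda}^{-1}h$ exists in $L^2(H)$, with $\|\gamma\|_H\le\|h\|_\infty/\delta'$. Define, at every point of $K$,
$$f=\frac{h-L\gamma}{a},\qquad u=\frac{a_0}{a},\qquad B=u\,\frac{D'}{\eta},\qquad f_k=T_k(2B-1)f.$$
The functions $f$ and $u$ lie in fixed tame classes $\Gamma_0$ and $\mathcal U$, and $D'/\eta\in\mathcal D$. Hence $f_k$ lies in the class $\Gamma_k$ of lemma 4.4.

The equation for $\gamma$ now reads $(1-qB)\gamma=f$. By (5), $B$ is self-adjoint on $L^2(a\,dH)$ with spectrum in $[0,1]$, so that
$$\|f_k\|_H\le C. \tag{13}$$

We invert $1-qB$ by Chebyshev approximation, in the manner of Demko, Moss and Smith [5]. Put $w_0=(1-q)^{-1/2}$ and $w_k=2w_0\rho^k$ for $k\ge1$. The three-term recursion gives, by induction on $m$,
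$$1-(1-qt)\sum_{k=0}^mw_kT_k(2t-1)=\frac{qw_0}{2}\rho^m\{T_{m+1}(2t-1)-\rho\,T_m(2t-1)\}.$$
Therefore $S_m=\sum_{k\le m}w_kf_k$ satisfies
$$\|\gamma-S_m\|_H\le C\rho^m. \tag{14}$$
Moreover $h-I_{H,\lambda}S_m=a\{f-(1-qB)S_m\}+L(\gamma-S_m)$. By (12) and (14), at every point of $K$,
$$|h-I_{H,\lambda}S_m|\le C\rho^m(1+|f_m|+|f_{m+1}|). \tag{15}$$

From now on, objects built from $(F_n,\nu_n)$ carry an index $n$, and those built from $(F,\nu)$ do not.

### 4.5 The rate of convergence.

Let $m$ be the largest integer with $\Lambda^m\le1/\epsilon_n$. On $\Omega_n$, apply lemma 2.1 to $S_m^n$. By part 2 of lemma 4.5, $|e_n(S_m^n)|\le2\epsilon_nv(S_m^n)$. Hence
$$(F_n-F)h=\sum_{k=0}^mw_k(P_n-P)A_Ff_k^n+\operatorname{Rem}_n(h), \tag{16}$$
where
$$|\operatorname{Rem}_n(h)|\le2\epsilon_nv(S_m^n)+(F_n+F)|h-I_nS_m^n|.$$

By (13), $F_n|f_k^n|\le C$. By (2) and (4),
$$\delta F|f_k^n|\le P(\Delta|f_k^n|)\le F_n|f_k^n|+\big|(P_n-P)(\Delta|f_k^n|)\big|.$$
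Combining these bounds with (15), (8) and lemma 4.4 gives
$$\mathbb E\,1_{\Omega_n}\sup_h|\operatorname{Rem}_n(h)|\le C\sum_{k\le m}\rho^k\epsilon_n\Lambda^k+C\rho^m\big(1+\sqrt{\Lambda^m/n}\big).$$
Choose $\beta'$ with $\beta<\beta'<\min(\kappa,1)$. For $k\le m$ we have $\epsilon_n\Lambda^k\le(\epsilon_n\Lambda^k)^{\beta'}$. Also $\rho=\Lambda^{-\kappa}$. It follows that
$$\mathbb E\,1_{\Omega_n}\sup_h|\operatorname{Rem}_n(h)|\le C\epsilon_n^{\beta'}=o(n^{-\beta}). \tag{17}$$

By (8) and lemma 4.4, the expected supremum on $\Omega_n$ of the sum in (16) is at most
$$C\sum_{k\le m}\rho^k(\Lambda^k/n)^{1/2}\le C\sum_{k\le m}\Lambda^{-\kappa k}(\Lambda^k/n)^\beta\le Cn^{-\beta}.$$
The complement of $\Omega_n$ contributes $O(1/n)$. This proves theorem 3.2 and the root-$n$ bound in theorem 3.3.

Since $\mathcal H$ was any tame class, we have also shown, for every $\delta>0$, that
$$\sup_{h\in\mathcal H}|(F_n-F)h|\to0\quad\text{in probability, for every tame }\mathcal H. \tag{18}$$

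### 4.6 Efficiency.

We now work under the conditions of theorem 3.3, with $h=1_E$, so that $\rho\sqrt\Lambda<1$. It remains to replace $f_k^n$ by $f_k$ in (16) and to identify the sum.

**Lemma 4.6** *For every tame $\Gamma$, the quantities*
$$F|a_n-a|,\qquad\sup_{\phi\in\Gamma}F|(D_n'-D')\phi|,\qquad\sup_{\phi\in\Gamma}F|(L_n-L)\phi|$$
*tend to zero in probability.*

**Proof.** Fix $t\in(0,r)$, and let $n$ be so large that $\epsilon_n<t$. On $\Omega_n$ both $\nu_n$ and $\nu$ are packings. So the regions with $F(y)\le t$ contribute at most $t\,v(\phi)$ to each of $F|D_n'\phi|$ and $F|D'\phi|$.

For an observed region with $F(y)>t$,
$$F(y)\{F_n(\phi\mid y)-F(\phi\mid y)\}=(F_n-F)(\phi1_y)-F_n(\phi\mid y)\,(F_n-F)(y).$$
By (18) we may therefore replace $F_n(\phi\mid y)$ by $F(\phi\mid y)$, with an error which is uniformly $o_P(1)$.

What remains are terms of the forms
$$\phi(x)\,(P_n-P)[1_Y(x)w(Y)]\quad\text{and}\quad\int\phi(x')\,(P_n-P)[1_Y(x)1_Y(x')w(Y)]\,F(dx'),$$
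with fixed weights $0\le w\le t^{-2}$. Bound $\phi$ by its supremum norm and use Fubini's theorem. The supremum over $\phi$ of the $L^1(F)$ norm of each term then has expectation $O(t^{-2}n^{-1/2})$. The same argument applies to $a_n-a$. Let $n\to\infty$ and then $t\downarrow0$. $\square$

**Lemma 4.7** *For each fixed $k$, $\sup_EF|f_k^n-f_k|\to0$ in probability.*

**Proof.** All estimates are uniform in $E$. Fix $j$. The function $(h-I_nS_j)^2$ lies in a tame class. By (18), lemma 4.6 and (14),
$$\|h-I_nS_j\|_{F_n}=\|h-IS_j\|_F+o_P(1)\le C\rho^j+o_P(1).$$
Since $I_n\ge\delta'$, we get $\|\gamma^n-S_j\|_{F_n}\le C\rho^j+o_P(1)$. Now write
$$L_n\gamma^n-L\gamma=L_n(\gamma^n-S_j)+(L_n-L)S_j+L(S_j-\gamma).$$
By (12), (14) and lemma 4.6, its $L^1(F)$ norm is at most $C\rho^j+o_P(1)$. As $j$ is arbitrary, the case $k=0$ follows.

For the induction step, write
$$B_nf_k^n-Bf_k=(B_n-B)f_k^n+B(f_k^n-f_k).$$
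The first term tends to zero in $L^1(F)$ by lemma 4.6, since $\Gamma_k$ is tame. So does the second, since $F|D'\phi|\le2F|\phi|$. Apply the Chebyshev recursion. $\square$

By lemma 4.7 and (9), for each fixed $k$,
$$\sup_E\sqrt n\,|(P_n-P)A_F(f_k^n-f_k)|\to0\quad\text{in probability}.$$
By (8) and lemma 4.4, for all $n$ and $j$,
$$\sum_{k>j}w_k\,\mathbb E\sup_{\phi\in\Gamma_k}\sqrt n\,|(P_n-P)A_F\phi|\le C\sum_{k>j}(\rho\sqrt\Lambda)^k, \tag{19}$$
and the right side tends to zero as $j\to\infty$. Since $7\rho<1$, the series $\sum_kw_kf_k$ converges uniformly. Denote its sum, a version of $I^{-1}1_E$, by $\gamma_E$. Then (16) and (17) give
$$\sup_E|F_n(E)-F(E)-(P_n-P)A_F\gamma_E|=o_P(n^{-1/2}).$$
Each class $A_F\Gamma_k$ is $P$-Donsker by (9). By (19), so is $\{A_F\gamma_E:E\in\mathcal E\}$.

Finally we identify the influence function. By (3), the restriction of $P$ to $\{\Delta=0,\ F(y)=0\}$ has depth zero, so every multiple of it is a packing. A function $\phi$ with $v(\phi)<\infty$ is therefore constant on $P$-almost every such region. For bounded $\phi$ of this kind, (3) gives
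$$A_F^\top A_F\phi(x)=\phi(x)-\int\{\phi(x)-A_F\phi(y)\}\,G(dy\mid x)=I\phi(x)\quad F\text{-a.e.}$$
Apply this to the $f_k$ and sum. We obtain $A_F^\top A_F\gamma_E=1_E$, and hence also $PA_F\gamma_E=F(E)$. Thus $(P_n-P)A_F\gamma_E=P_n\varphi_E$.

If $1-\delta\le1/(5\sqrt s)$, then $\delta\ge4/5$ and (7) holds with $r=1$. This completes the proof of theorem 3.3. $\square$

## 5 Examples.

### 5.1 Computation of splitting numbers.

In a system $y_1,\dots,y_m$ as in definition 1.1, call a point *private* to $y_i$ if it lies in $y_i$ and in no other $y_j$. All the classes below are VC classes, and $\mathcal E=\mathcal Y$ unless stated otherwise.

**Example 5.1 Intervals.** Let $\mathcal Y$ consist of all intervals of the line. This covers right censoring, double censoring and their mixtures with current status data. Join two private points of $y_i$, on opposite sides of $E$, by a segment. The segments are disjoint, and each crosses an end of $E$. So $s=2$. The same argument applies to arcs of a circle.

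**Example 5.2 Interval-censored competing risks.** Let $\mathcal X=\mathbb R\times\{1,\dots,k\}$ with $k\ge2$. A region is either an interval times one cause, or a half-line $(t,\infty)$ times all causes. Regions of the second kind are nested, so a system contains at most one of them. By example 5.1 it contains at most two of the first kind if $E$ is of the first kind, and at most one per cause otherwise. So $s\le k+1$.

**Example 5.3 Rectangle censoring.** Let $\mathcal Y$ consist of the complements of boxes in $\mathbb R^d$; for $d=2$ this is example 5.3 of [14]. A private point of $y_i$ violates one of the $2d$ inequalities defining the $i$th box, and satisfies that inequality for all the other boxes. Each inequality can play this role for only one $i$. So $s\le2d$, for any VC class $\mathcal E\supset\mathcal Y$.

**Example 5.4 Quadrants and half-planes.** Let $\mathcal Y$ consist of the quadrants $[a,\infty)\times[b,\infty)$. Order a system so that $a_i$ increases and $b_i$ decreases. The private points of $y_i$ lie in $[a_i,a_{i+1})\times[b_i,b_{i-1})$, where $a_{m+1}=b_0=\infty$. These boxes have disjoint projections on both axes, so each of the two inequalities defining $E$ splits at most one of them. Hence $s\le2$.

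For half-planes, the private part of $y_i$ is convex, so it meets the boundary line of $E$. Among any three half-planes, two have nested traces on that line. So again $s\le2$.

**Example 5.5 Ambiguous categories.** Let $\mathcal X=\mathbb N$, and suppose that an incomplete observation lists at most $k\ge2$ candidates. The set $E$ contains a different private point for each $i$, so $s\le k$. Disjoint pairs show that $s=k$.

If instead the regions are the nodes of a hierarchical classification, any two are nested or disjoint. A region split by $E$ then contains $E$, and $s=1$.

**Example 5.6 Infinite splitting number.** In each of the following structures, one set splits arbitrarily many pairwise disjoint regions:

- a missing second coordinate, with regions $\{x_1\}\times\mathbb R$;
- bivariate right censoring, whose regions include $\{x_1\}\times(c,\infty)$;
- interval censoring with a continuous mark;
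- coarsening to rectangles or to discs in the plane;
- competing risks in which the time is observed and the cause may be masked.

Here $\mathcal E$ consists of $\mathcal Y$ together with the sets defining the distribution function or the subdistribution functions.

### 5.2 Results for examples.

**Result 5.1** *In examples 5.1–5.5 the NPMLE converges at a polynomial rate, uniformly on $\mathcal M(\delta)$, for every $\delta>0$. It is uniformly efficient under (7). For intervals, arcs, quadrants and half-planes it is uniformly efficient on all of $\mathcal M(\delta)$ when $\delta\ge0.86$.*

**Result 5.2** *In example 5.6, $R_n(\delta)\ge(1-\delta)/8$ for every $n$, even with $K=\mathcal X$ fixed.*

Result 5.2 concerns the full CAR model. Under further assumptions on $G$, such as independent censoring, root-$n$ estimators can exist (Dabrowska [4]), but the likelihood for $F$ makes no use of such assumptions.

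The splitting number also explains the data reduction of van der Laan [13] for bivariate censoring. That reduction widens the half-lines to half-strips from a finite grid. Half-strips over the same grid cell are nested, so the splitting number becomes finite.

## Appendix A: Infinite splitting number.

We adapt the argument of Robins and Ritov [17]. For any $m$, take $y_1,\dots,y_m$ and $E$ as in definition 1.1, with private points $x_i\in E$ and $x_i'\notin E$. Let $K$ consist of these $2m$ points. If the $y_i$ are disjoint, we may take $K=\mathcal X$ instead.

Consider mechanisms which report $y_i$ with probability $1-\pi_i$ when $X\in y_i$, and otherwise report $X$. They satisfy (1), and they satisfy (2) if all $\pi_i\ge\delta$.

Under the first hypothesis, for every $i$,
$$F\{x_i\}=\frac1{m(1+\delta)},\qquad F\{x_i'\}=\frac{\delta}{m(1+\delta)},\qquad\pi_i=\frac{1+\delta}2.$$
Under the second, toss a fair coin for each $i$. On heads put mass $1/m$ at $x_i$ and take $\pi_i=1$. On tails put mass $1/m$ at $x_i'$ and take $\pi_i=\delta$.

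After averaging over the coins, both hypotheses give the observations $\{x_i\}$, $\{x_i'\}$ and $y_i$ the probabilities $1/(2m)$, $\delta/(2m)$ and $(1-\delta)/(2m)$. So they give the same probability to every sample in which no index $i$ is repeated. The total variation distance between the two laws of the sample is thus at most $n^2/m$.

Under the first hypothesis $F(E)=1/(1+\delta)$. Under the second, $F(E)\to1/2$ in probability as $m\to\infty$. Hence
$$R_n(\delta)\ge\frac12\Big(\frac1{1+\delta}-\frac12\Big)\ge\frac{1-\delta}8.\qquad\square$$

## Appendix B: Proof of theorem 3.4.

We hide a perturbation at the leaves of a tree and let the CAR equations carry it to the root. It is hidden by matching moments, a method due to Lepski, Nemirovski and Spokoiny [15]. Zeng, Balakrishnan, Han and Kennedy [24] use that method for causal inference with many strata.

Fix an integer $J\ge2$, a number $\delta_1\in(\delta,1)$ and $R>1/\rho(\delta_1)$. Put $q=1-\delta_1$ and $M=s-1$. We show, for all $\delta_1$ outside a discrete set, that for some $c>0$ and all large $n$,
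$$R_n(\delta)\ge\frac{c\,n^{-\theta}}{\log n},\qquad\theta=\frac J{J-1}\cdot\frac{\log R}{\log M}. \tag{20}$$
The theorem follows by taking $J$ large, $\delta_1$ near $\delta$ and $R$ near $1/\rho(\delta_1)$.

Any finitely supported measure $\lambda$ on $\mathcal Y$ of depth at most $1-\delta$ defines a mechanism satisfying (1) and (2). It reports $y$ with probability $\lambda\{y\}1_y(X)$, and otherwise reports $X$. We call $\lambda\{y\}$ the weight of $y$. We specify $F$ up to normalization.

**The tree.** Take a rooted tree with levels $0,\dots,k$, in which each vertex other than a leaf has $M$ children. Give each vertex of level $\ell$ the mass $a_\ell M^{-\ell}$. For $\ell<k$, a vertex of level $\ell$ and its children form a region of weight $\lambda_\ell$. Each leaf will lie in further regions of total weight $\lambda_k$.

We impose, for $0\le\ell<k$,
$$a_0(1-\lambda_0)=1-\frac q2,\qquad\lambda_\ell(a_\ell+a_{\ell+1})=q,\qquad a_{\ell+1}(1-\lambda_\ell-\lambda_{\ell+1})=\delta_1. \tag{21}$$
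These equations fix the unnormalized probability of observing each vertex exactly, and of observing each region of the tree. One solution is $(a_\ell,\lambda_\ell)=(1,q/2)$ for all $\ell$.

Other solutions are obtained by starting from $a_0=1+t$ and iterating
$$a_{\ell+1}=\frac q{\lambda_\ell}-a_\ell,\qquad\lambda_{\ell+1}=1-\lambda_\ell-\frac{\delta_1}{a_{\ell+1}}.$$
At the fixed point $(1,q/2)$, the Jacobian of this map has determinant 1 and trace $-2-4\delta_1/q$. Its eigenvalues are therefore $-\rho(\delta_1)$ and $-1/\rho(\delta_1)$. So the map is $R$-Lipschitz near the fixed point in a suitable norm.

Given a neighbourhood $\mathcal N$ of the fixed point, there is thus a $c_1>0$, independent of $k$, such that the solution with $t=c_1R^{-k}$ stays in $\mathcal N$ for all $\ell\le k$.

**The leaves.** Attach to each leaf $x$ new points $z_1,\dots,z_J$. Give the region $\{x,z_j\}$ the weight $w_j$, and give $z_j$ the mass $M^{-k}/(1-w_j)$. Then $z_j$ is observed exactly with unnormalized probability $M^{-k}$. The region $\{x,z_j\}$ is observed with unnormalized probability $M^{-k}p_j$, where
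$$p_j=w_j\Big(a_k+\frac1{1-w_j}\Big).$$
Write $w_j=w(p_j,a_k)$ for the inverse of this relation.

The function $w(\cdot,1)$ is analytic, bounded and nonconstant on $(0,\infty)$. It is therefore not a polynomial, and its $J$th derivative has only isolated zeros. Excluding a discrete set of $\delta_1$, we may assume that this derivative does not vanish at the point $p^*$ where $w(p^*,1)=q/(2J)$. Choose distinct $p_1^0,\dots,p_J^0$ close to $p^*$ with $\sum_jw(p_j^0,1)=q/2$.

Let $Q(p)=\prod_j(p-p_j^0)$. For small $\xi$, let $p_j(\xi)$ be the root of $Q(p)=\xi$ near $p_j^0$. The first $J-1$ elementary symmetric functions of these roots do not depend on $\xi$. Hence neither does any symmetric polynomial in them of degree less than $J$.

On the other hand,
$$\frac d{d\xi}\sum_jw(p_j(\xi),1)\Big|_{\xi=0}=\sum_j\frac{\partial_pw(p_j^0,1)}{Q'(p_j^0)}.$$
This is a divided difference of $\partial_pw$ of order $J-1$. It equals $\partial_p^Jw(\tilde p,1)/(J-1)!$ for some $\tilde p$ near $p^*$, and so it is nonzero. By the implicit function theorem, if $\mathcal N$ is small, then for every $(a_k,\lambda_k)\in\mathcal N$ there is a small $\xi$ with
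$$\sum_jw(p_j(\xi),a_k)=\lambda_k.$$
We also take $\mathcal N$ so small that $\lambda_\ell\le(1-\delta)/2$ throughout. The weights then have depth at most $1-\delta$, and all regions have at most $s$ elements.

**The two hypotheses.** Take $t=0$ for the first hypothesis and $t=c_1R^{-k}$ for the second, each with its value of $\xi$. Under both, assign the numbers $p_j(\xi)$ to the $J$ regions at each leaf by a uniform random permutation, independently from leaf to leaf.

The normalizing constant $Z$ of $F$ equals the sum of the unnormalized probabilities of all observations. By (21), and since $\sum_jp_j(\xi)$ is constant, $Z$ is the same under both hypotheses, and $1\le Z\le Ck$. The probabilities of the root under the two hypotheses therefore differ by $c_1R^{-k}/Z$.

Consider a sample in which, at every leaf, the two-point regions are observed fewer than $J$ times in all. Its probability, averaged over the permutations, is a product of fixed factors and of symmetric polynomials of degree less than $J$ in the $p_j(\xi)$. It is thus the same under both hypotheses. By a union bound over the leaves, the total variation distance between the two laws of the sample is at most
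$$M^k(CnM^{-k})^J.$$
Let $k$ be the least integer for which this is at most $1/2$. Then $M^k\le Cn^{J/(J-1)}$, and the two-point inequality gives $R_n(\delta)\ge c_1R^{-k}/(4Z)$. This is (20). $\square$
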